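# On Relating SHAP Rankings and 'Why Not?' Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The features ranked highest by SHAP have been observed to overlap with short contrastive ('Why Not?') explanations. Yet, on a given instance, the top-ranked feature may occur in no explanation at all. This paper proves that some overlap is forced, for every classifier with independent features. Suppose the $k$ top-ranked features of a random instance have mean absolute score $m$. Then the expected fraction of them that are one-feature contrastive explanations, and so belong to every abductive ('Why?') explanation, is at least $(1-o(1))\,m/\ln\ln(1/m)$ as $m\to0$. The bound depends neither on $k$ nor on the number of features. It is optimal, including the leading constant, even if explanations of every size are counted. For uniform Boolean features the optimal bound is $2m$. Selecting features by a score threshold avoids the iterated logarithm, and the paper characterizes the semivalues that share this property.

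## 1 Introduction

Predictions of Machine Learning (ML) models are commonly explained in one of two ways. Feature attribution gives each feature a score, with SHAP [2] as the best-known example. Formal explainability returns sets of features that carry logical guarantees. An abductive explanation (AXp) is a minimal set of features whose values suffice for the prediction [3,4]. A contrastive explanation (CXp) is a minimal set of features through which the prediction can be changed [1].

Ignatiev, Narodytska, Asher and Marques-Silva [1] proved that AXps and CXps are minimal hitting sets of each other. They also reported an experimental finding. On two image classifiers, 40% and 60% of the pixels ranked highest by SHAP occurred in the smallest CXps, and in their examples many important pixels were CXps on their own.

Later theory points the other way. Huang and Marques-Silva [5,6] constructed instances whose top-ranked feature occurs in no AXp and no CXp. Bilodeau et al. [7] proved that, in the worst case over models, SHAP is no better than guessing for inferring counterfactual behavior at an instance.

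The closest positive results address different questions. Bhattacharjee, Frohnapfel and von Luxburg [8] show that a feature with a small mean absolute score, under the product of the marginals, can be discarded globally. A recent spectral analysis [9] gives model-dependent bounds on the score of an irrelevant feature, so that any larger score certifies relevance. These results do not cover a feature that is ranked first with a moderate score.

This paper asks whether the agreement seen in [1] is unavoidable: *for an arbitrary classifier, how often must the features that SHAP ranks highest be 'Why Not?' explanations?*

For a set of features fixed in advance, Jensen's inequality gives an answer. A ranking, however, picks different features at each instance, and could conceivably pick each of them exactly where its score is misleading. We prove that this cannot happen, and determine the worst case (Theorems 2 and 3). We also prove a simpler guarantee for score thresholds (Theorem 1). That guarantee depends on the Shapley weights and fails completely for Banzhaf scores (Appendix A). We know of no earlier bounds of this kind.

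## 2 Preliminaries

**Formal Explanations.** There are $n$ features, each with a finite domain of at least two values. A classifier $\kappa$ maps each instance $x=(x_1,\dots,x_n)$ to a class.

- An *AXp* at $x$ is a minimal set of features such that every instance agreeing with $x$ on that set has class $\kappa(x)$.
- A *CXp* at $x$ is a minimal set of features such that some instance agreeing with $x$ outside that set has another class.

By hitting set duality [1], $\{i\}$ is a CXp iff $i$ belongs to every AXp. Such a feature is *necessary* at $x$, and $h_i(x)\in\{0,1\}$ indicates this event. Likewise, a feature belongs to some CXp iff it belongs to some AXp, and it is then *relevant*.

**SHAP Scores.** Fix a product distribution $\mu$ with full support. It is used both for drawing instances and as the background distribution of SHAP. Fix a class $\pi$, and let $f$ be the indicator function of $\kappa=\pi$.

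For a set $R$ of features, the operator $E_R$ averages a function over the features in $R$. We write $E_j$ for $E_{\{j\}}$. By independence, $E_RE_{R'}=E_{R\cup R'}$. Define
$$\Delta_i=f-E_if,$$
which is the counterfactual score of [10]. If $\Delta_i(x)\ne0$, then changing feature $i$ alone can change the prediction. Hence $|\Delta_i|\le h_i$.

The *SHAP score* $\phi_i(x)$ is the Shapley value of $i$ in the game $S\mapsto \mathbb E[f\mid x_S]$. Indexing coalitions by their missing features gives
$$\phi_i=\sum_{R\subseteq[n]\setminus\{i\}}w_{|R|}\,E_R\Delta_i,\qquad w_r=\frac{r!\,(n-1-r)!}{n!}.\tag{1}$$
The weights in this sum add up to 1, so $u_i:=|\phi_i|\le1$.

For Boolean features we use Owen's integral form [11]. Let $x^\rho$ be obtained from $x$ by independently keeping each value with probability $\rho$ and redrawing it otherwise. Let $p_i=\Pr[x_i=1]$ and $\partial_if=f|_{x_i=1}-f|_{x_i=0}$. Since $w_r=\int_0^1\rho^{n-1-r}(1-\rho)^r\,d\rho$,
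$$\phi_i(x)=(x_i-p_i)\int_0^1\mathbb E\big[\partial_if(x^\rho)\big]\,d\rho.\tag{2}$$
When $x\sim\mu$, the pair $(x,x^\rho)$ is exchangeable.

**Entropy on Product Spaces.** A *density* is a function $g\ge0$ with $\mathbb Eg=1$, and $\operatorname{Ent}(g)=\mathbb E[g\ln g]$. The operator $P=\frac1n\sum_jE_j$ corresponds to redrawing one random feature. We use two standard facts [12, Ch. 4]. For every density $g$ and every function $0\le\omega\le1$,
$$\operatorname{Ent}(Pg)\le\Big(1-\frac1n\Big)\operatorname{Ent}(g),\qquad \mathbb E[\omega g]\le\mathbb E\omega+\sqrt{\operatorname{Ent}(g)/2}.\tag{3}$$
The first follows by convexity from the sub-additivity of entropy, $\sum_j\operatorname{Ent}(E_jg)\le(n-1)\operatorname{Ent}(g)$. The second is Pinsker's inequality.

**Running Example.**

*Example 1.* The decision tree used in [1] predicts that a book is read iff it is short ($x_1$), and either its thread is new ($x_2$) or its author is known ($x_3$). Omitting the unused fourth feature, $f=x_1\wedge(x_2\vee x_3)$. Under the uniform distribution, (2) gives the following values.

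| $x$ | $24\,(u_1,u_2,u_3)$ | CXps |
|---|---|---|
| 000 | (5, 2, 2) | {1,2}, {1,3} |
| 001 | (10, 1, 2) | {1} |
| 010 | (10, 2, 1) | {1} |
| 011 | (11, 1, 1) | {1} |
| 100 | (5, 7, 7) | {2}, {3} |
| 101 | (10, 2, 7) | {1}, {3} |
| 110 | (10, 7, 2) | {1}, {2} |
| 111 | (11, 2, 2) | {1}, {2,3} |

## 3 SHAP Scores vs. Contrastive Explanations

### 3.1 Defining Agreement

Fix $1\le k\le n$. Let $S(x)$ consist of the $k$ features with the largest values $u_i(x)$, with ties broken arbitrarily. Let $\theta(x)$ be the $(k+1)$-st largest value, or 0 if $k=n$. Put
$$s(x)=\frac1k\sum_{i\in S(x)}u_i(x),\qquad h(x)=\frac1k\sum_{i\in S(x)}h_i(x).$$

**Definition 1 (Agreement).** The *mean top score* is $m_k=\mathbb Es$. The *necessity rate* is $\mathrm{nec}_k=\mathbb Eh$. The *relevancy rate* $\mathrm{rel}_k$ is the expected fraction of $S(x)$ that is relevant at $x$.

The statistic in [1] counts top-ranked features that occur in short CXps. Our two rates are its extreme forms: $\mathrm{nec}_k$ admits only CXps of size one, and $\mathrm{rel}_k$ admits all CXps. We prove lower bounds on $\mathrm{nec}_k$ and matching upper bounds on $\mathrm{rel}_k$, so the results hold for every size limit in between.

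*Example 2.* In Example 1, $m_1=37/96$ and $\mathrm{nec}_1=7/8$.

### 3.2 Relating Large Scores & CXps

The Shapley value satisfies a classical recursion over subgames [13,14], and a related Laplace equation on coalitions appears in [15]. With independent features, the recursion links the scores of *neighboring instances*.

**Proposition 1.** *For every feature $i$, we have $E_i\phi_i=0$ and*
$$\Delta_i=\phi_i+\sum_{j\ne i}(\phi_i-E_j\phi_i).\tag{4}$$

*Proof.* The first claim follows from $E_i\Delta_i=0$. The second is equivalent to $n\phi_i=\Delta_i+\sum_{j\ne i}E_j\phi_i$. Expand the right-hand side using (1). The coefficient of $\Delta_i$ is $1=nw_0$. For $|R|=r\ge1$, the coefficient of $E_R\Delta_i$ is $r(w_r+w_{r-1})$. This equals $nw_r$, because $rw_{r-1}=(n-r)w_r$. □

Equation (4) gives a maximum principle. Among the instances with $x_i=v$, take one that maximizes $\phi_i$. Every term of the sum is nonnegative there. If the maximum is positive, then $\Delta_i>0$ and $\{i\}$ is a CXp. Averaging over level sets, a standard step in potential theory, makes this quantitative.

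**Theorem 1.** *Let $v$ be a value of feature $i$, let $t>0$, and suppose $A=\{x: x_i=v,\ \phi_i(x)\ge t\}$ is nonempty. Then*
$$\Pr\big[\{i\}\text{ is a CXp}\mid A\big]\ \ge\ \mathbb E[\phi_i\mid A]\ \ge\ t.$$
*The same holds with $-\phi_i$ in place of $\phi_i$.*

*Proof.* Take $j\ne i$ and fix all features except $j$. On the resulting set of instances, $\mathbf 1_A$ is a nondecreasing function of $\phi_i$, so their covariance is nonnegative. Therefore $\mathbb E[\mathbf 1_A(\phi_i-E_j\phi_i)]\ge0$. By (4),
$$\mathbb E[\mathbf 1_Ah_i]\ge\mathbb E[\mathbf 1_A\Delta_i]\ge\mathbb E[\mathbf 1_A\phi_i].$$
For the last claim, negate (4) and use $-\Delta_i\le h_i$. □

### 3.3 Relating Top-Ranked Features & CXps

Membership in $S(x)$ depends on the competing scores, so the preceding proof does not apply to rankings. We start instead from the following consequence of (4):
$$n\,u_i\le|\Delta_i|+\sum_{j\ne i}E_ju_i.\tag{5}$$

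**Proposition 2.** *The following hold.*

*(a) $s\le h/n+Ps$ at every instance.*

*(b) $\mathrm{nec}_k\ge\mathbb E[s-\theta]$.*

*(c) If every feature value has probability at least $p$, then $\mathrm{nec}_k\ge\frac{2p}{1-p}\,m_k$. In particular, $\mathrm{nec}_k\ge2m_k$ for uniform Boolean features.*

*Proof.* Let $x^{(j)}$ be $x$ with feature $j$ redrawn. Summing (5) over $i\in S(x)$ gives
$$nk\,s(x)\le\sum_{i\in S(x)}|\Delta_i(x)|+\sum_{j=1}^n\mathbb E\big[B_j(x,x^{(j)})\bigm|x\big],\tag{6}$$
where $B_j(x,y)=\sum_{i\in S(x)\setminus\{j\}}u_i(y)$. The first sum is at most $k\,h(x)$. The three claims come from three bounds on $B_j$.

(a) We have $B_j(x,y)\le k\,s(y)$. Substitute this in (6) and divide by $nk$.

(b) More precisely,
$$B_j(x,y)\le k\,s(y)-\mathbf 1[j\in S(y)]\,\big(u_j(y)-\theta(y)\big).$$
Indeed, $B_j$ sums at most $k$ scores of features other than $j$. If $j\in S(y)$, the largest such sum is $k\,s(y)-u_j(y)+\theta(y)$. Now average (6) over $x\sim\mu$. Each $x^{(j)}$ has law $\mu$, so
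$$nk\,m_k\le k\,\mathrm{nec}_k+nk\,m_k-k\,\mathbb E[s-\theta].$$

(c) We also have $B_j(x,y)\le k\,s(y)-\mathbf 1[j\in S(x)]\,u_j(y)$. Since $E_j\phi_j=0$, the positive and negative parts of $\phi_j$ have the same average over feature $j$. Hence $E_ju_j(x)\ge2p\,u_j(x)$. Moreover, $|\Delta_i|\le(1-p)h_i$, because a redraw returns the current value with probability at least $p$. Averaging (6) gives $2p\,m_k\le(1-p)\,\mathrm{nec}_k$. □

*Example 3.* In Example 1, part (c) gives $\mathrm{nec}_1\ge37/48>6/8$. The mean top score alone thus shows that the top-ranked feature is a CXp on at least seven of the eight instances, which is the exact number.

Part (b) is weak when scores are nearly tied, and part (c) is weak when some values are rare. The main result needs no assumption about either.

**Theorem 2.** *For every classifier, every product distribution and every $k$ with $m=m_k>0$,*
$$\mathrm{nec}_k\ \ge\ \frac{m}{2\ln\ln(e/m)+13}.$$
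*Moreover,*
$$\mathrm{nec}_k\ \ge\ (1-o(1))\,\frac{m}{\ln\ln(1/m)}\qquad\text{as }m\to0,$$
*where the $o(1)$ term depends only on $m$.*

The proof moves the instance by a random walk and keeps a token on one of its top-ranked features. The token is soon marked, and the score lost through marking is bounded in terms of $\mathrm{nec}_k$. An entropy argument then shows that the few unmarked tokens cannot hold most of the score.

*Proof.* Let $a$ and $b$ be positive integers, to be chosen at the end.

*Step 1: the token.* For each pair of instances $x,y$, fix a bijection $\beta_{xy}:S(x)\to S(y)$ that is the identity on $S(x)\cap S(y)$. It moves only features that lie outside $S(y)$, so
$$u_i(y)\le u_{\beta_{xy}(i)}(y)\qquad\text{for all }i\in S(x).\tag{7}$$

Draw $X_0\sim\mu$, and draw $I_0$ uniformly from $S(X_0)$. At time $t$, choose a uniform feature $J_t$, redraw it to obtain $X_{t+1}$, and set $I_{t+1}=\beta_{X_tX_{t+1}}(I_t)$. Each $X_t$ has law $\mu$. Because the maps $\beta$ are bijections, $I_t$ is uniform on $S(X_t)$ given the sequence of instances.

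The token is *marked* when $J_t=I_t$, and the walk continues regardless. Let $A_t$ be the event that it is unmarked after $t$ steps. Then $\Pr[A_t]=(1-1/n)^t$.

Write $U_t=u_{I_t}(X_t)$. Inequalities (5) and (7) give
$$U_t\le\frac{h_{I_t}(X_t)}n+\mathbb E\big[U_{t+1}\mathbf 1[J_t\ne I_t]\bigm|\text{first }t\text{ steps}\big].$$
Multiply by $\mathbf 1_{A_t}$ and take expectations. Since $\mathbb E\,h_{I_t}(X_t)=\mathrm{nec}_k$,
$$\mathbb E[U_t\mathbf 1_{A_t}]\le\mathrm{nec}_k/n+\mathbb E[U_{t+1}\mathbf 1_{A_{t+1}}].$$
Summing over $t<a$ and using $\mathbb EU_0=m$ yields
$$m\le\frac an\,\mathrm{nec}_k+\mathbb E[U_a\mathbf 1_{A_a}].\tag{8}$$

*Step 2: forgetting the position of the token.* Define $\omega(x)=\Pr[A_a\mid X_a=x]$. Then $0\le\omega\le1$ and $\mathbb E\omega\le e^{-a/n}$. We have $U_a\ge\theta(X_a)$ and $\theta\le s$. Together with Proposition 2(b), this gives
$$\mathbb E[U_a\mathbf 1_{A_a}]\le\mathbb E[U_a-\theta(X_a)]+\mathbb E[\omega\theta]\le\mathrm{nec}_k+\mathbb E[\omega s].\tag{9}$$

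*Step 3: smoothing.* Iterating Proposition 2(a) gives $s\le\frac1n\sum_{t<b}P^th+P^bs$. The operator $P$ preserves means and nonnegativity, so
$$\mathbb E[\omega s]\le\frac bn\,\mathrm{nec}_k+\mathbb E[\omega P^bs].\tag{10}$$
The density $s/m$ is at most $1/m$, so its entropy is at most $\ell:=\ln(e/m)$. Applying both parts of (3),
$$\mathbb E[\omega P^bs]\le m\Big(e^{-a/n}+\sqrt{e^{-b/n}\,\ell/2}\Big).\tag{11}$$

*Step 4: choice of parameters.* For $0<\varepsilon<1/2$, take
$$a=\lceil n\ln(1/\varepsilon)\rceil,\qquad b=\big\lceil n\ln\big(\ell/(2\varepsilon^2)\big)\big\rceil.$$
Then the right-hand side of (11) is at most $2\varepsilon m$. Combining (8)–(11),
$$(1-2\varepsilon)\,m\le\Big(1+\frac{a+b}n\Big)\mathrm{nec}_k\le\Big(\ln\ell+3\ln\frac1\varepsilon+3-\ln2\Big)\mathrm{nec}_k.$$
The choice $\varepsilon=1/4$ proves the first claim. For small $m$, the choice $\varepsilon=1/\ln\ell$ proves the second. □

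**Discussion.** By duality, Theorem 2 also relates SHAP with 'Why?' explanations. However one AXp is chosen for each instance, it contains on average at least $k\cdot\mathrm{nec}_k$ of the top $k$ features. This is consistent with [5–7], where the instance is chosen adversarially.

The theorems concern exact scores of a class indicator, a fixed $k$, and instances drawn from the product distribution that defines the scores. The experiment in [1] uses dependent pixels and lets $k$ vary with the image. Our results therefore do not predict the percentages measured there.

## 4 Worst-Case Evaluation

This section shows that the bounds are optimal even when CXps of every size count as agreement. Both constructions have Boolean features and two classes, with $f=\kappa$. In this setting, a CXp is a set whose flipping changes the prediction, while flipping any proper subset does not.

**Uniform Features.**

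**Proposition 3.** *Let $k\ge1$, $0<\alpha<1/k$ and $\varepsilon>0$. Some classifier on uniform Boolean features has $|2m_k-\alpha|\le\varepsilon$ and $\mathrm{rel}_k\le\alpha+\varepsilon$.*

*Proof.* Choose an even $M$ and an integer $c\ge1$ with
$$|c/M-\alpha|\le\varepsilon/3,\qquad 2/M\le\varepsilon/3,\qquad k(c+2)\le M.$$
Choose cyclic intervals $W_1,\dots,W_k$ of $c$ residues modulo $M$, with gaps of at least two residues between them. The features are $y_1,\dots,y_q$ and $z_1,\dots,z_k$. With $N=\sum_iy_i$, define
$$\kappa=\begin{cases}z_j&\text{if }N\bmod M\in W_j,\\ N\bmod 2&\text{if }N\bmod M\text{ lies in no }W_j.\end{cases}$$

*Scores.* Let $q\to\infty$. If $\zeta\ne1$ is an $M$-th root of unity, then at every instance
$$\big|\mathbb E\,\zeta^{N(x^\rho)}\big|\le\big(\rho+(1-\rho)\,|1+\zeta|/2\big)^q.$$
So for each $\rho<1$, the law of $N(x^\rho)\bmod M$ tends to the uniform law, uniformly in $x$. The same holds if one $y_i$ is left out of the sum.

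By (2) and dominated convergence, the absolute score of each $z_j$ tends uniformly to $c/(2M)$. The score of each $y_i$ tends uniformly to 0, because the differences $\kappa(N+1,z)-\kappa(N,z)$ sum to zero over a period. Hence, for large $q$, we have $S(x)=\{z_1,\dots,z_k\}$ at every instance, and $2m_k\to c/M$.

*Relevance.* Suppose that $N\bmod M$ is neither in $W_j$ nor adjacent to it, and that a CXp $Y$ contains $z_j$. Flipping $Y$ must move $N\bmod M$ into $W_j$, since otherwise $z_j$ could be dropped from $Y$.

Flip the $y$-features of $Y$ one at a time. Before entering $W_j$, the sum takes two consecutive values in a gap, the first of which may be its initial value. These two values give opposite predictions. So flipping some subset of $Y\setminus\{z_j\}$ changes the prediction, which contradicts minimality. Thus $\mathrm{rel}_k\le(c+2)/M+o(1)$. □

The same classifier shows that Theorem 1 is tight. Take $k=1$ and let $\Pr[z_1=1]=\delta$ be small. On the instances with $z_1=1$, the score of $z_1$ tends uniformly to $(1-\delta)c/M$, and $z_1$ is relevant with probability at most $(c+2)/M+o(1)$.

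**Rare Feature Values.** The next result shows that the iterated logarithm in Theorem 2 cannot be removed.

**Theorem 3.** *For every fixed $k$, there is a sequence of monotone Boolean classifiers and product distributions with $m_k\to0$ and*
$$\mathrm{rel}_k\le(1+o(1))\,\frac{m_k}{\ln\ln(1/m_k)}.$$

*Proof.* Fix an integer $r\ge3(k+1)$, and let $q$ be large. Each of the features $y_1,\dots,y_q$ equals 1 with probability $1/q$. Each of the features $z_1,\dots,z_k$ equals 1 with probability $1-q^{-1/2}$. With $N=\sum_iy_i$, define
$$\kappa=[N\ge r]\wedge z_1\wedge\dots\wedge z_k.$$
As $q\to\infty$, the law of $N$ tends to the Poisson law with mean 1. Write $\tau=e^{-1}/r!$.

*Relevance.* Consider an instance with $z=\mathbf 1$. By (2), each $y_i$ with value 0 has absolute score at most $1/q$. Each $z_j$ has score at least
$$q^{-1/2}\,(1-q^{-1/2})^k\int_0^1\Pr\Big[\mathrm{Bin}\Big(q,\frac{1-\rho}q\Big)\ge r\Big]\,d\rho.$$
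The integral has a positive limit, so this exceeds $1/q$ for large $q$. Consequently, every feature in $S(x)$ has value 1.

If also $N<r$, then the prediction is 0, and by monotonicity no feature with value 1 belongs to a CXp. The Poisson probability of a value at least $r$ is at most $(1+1/r)\tau$. So for large $q$,
$$\mathrm{rel}_k\le\Pr[N\ge r]+kq^{-1/2}\le(1+2/r)\,\tau.\tag{12}$$

*Scores.* Comparing the top $k$ features with the $N$ features $y_i$ of value 1 gives, at every instance,
$$s(x)\ge\frac{1}{\max(N,k)}\sum_{i:\,y_i=1}\phi_{y_i}(x).$$
Put $N'=N-y_1$, and let $D$ be the event $\{N'=r-1,\ z=\mathbf 1\}$. Then $\partial_{y_1}f=\mathbf 1_D$ and $\max(N,k)\le N'+k$. By symmetry among the $y_i$, and by (2),
$$m_k\ge\Big(1-\frac1q\Big)\int_0^1\mathbb E\left[\frac{\mathbf 1_D(x^\rho)}{N'(x)+k}\right]d\rho.$$

Exchange $x$ and $x^\rho$ in the expectation. Given $x\in D$, the mean of $N'(x^\rho)$ is at most $\rho(r-1)+(1-\rho)$. Jensen's inequality now yields
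$$m_k\ge\Big(1-\frac1q\Big)\Pr[D]\int_0^1\frac{d\rho}{k+1+\rho(r-2)}=\Big(1-\frac1q\Big)\frac{\Pr[D]}{r-2}\,\ln\frac{k+r-1}{k+1}.$$
Since $\Pr[D]\to r\tau$, for large $q$ we obtain
$$m_k\ge\tau\ln\frac r{k+1}\ge\tau.\tag{13}$$

For each $r$, choose $q$ so that (12) and (13) hold, and let $r\to\infty$. Then $\mathrm{nec}_k\le\mathrm{rel}_k\to0$, so $m_k\to0$ by Theorem 2. Finally,
$$\ln\ln(1/m_k)\le\ln\ln(1/\tau)=(1+o(1))\ln r,$$
while (12) and (13) give $m_k/\mathrm{rel}_k\ge(1-o(1))\ln r$. □

## 5 Conclusions

This paper studies how often the features selected by SHAP are contrastive explanations. With independent features, a score threshold is a lower bound on the probability that a selected feature is a CXp on its own. Ranking weakens this guarantee by a factor of $(1+o(1))\ln\ln(1/m)$ in the worst case, and the loss arises only when some feature values are rare. Admitting larger CXps does not improve the worst case. It remains open which forms of dependence between features allow similar guarantees.

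## A Other Attribution Scores

A *semivalue* [16] on $n$ features replaces the weights in (1) by any $w_r\ge0$ with $\sum_r\binom{n-1}rw_r=1$. We assume $w_0>0$, so the marginal contribution at the instance itself has positive weight. Define
$$c_j=\sum_r\binom{n-1-j}{r}w_r>0,\qquad \gamma_r=\sum_{j=0}^r\frac{(-1)^j\binom rj}{c_{n-1-r+j}}.$$
The following dichotomy uses the classical link between maximum principles and the sign pattern of an inverse matrix [17].

**Theorem 4.** *If $\gamma_r\le0$ for all $1\le r\le n-1$, then Theorem 1 holds for the semivalue. Otherwise, there are a classifier, a product distribution, a value $v$ and a threshold $t>0$ for which the set $A$ of Theorem 1 is nonempty and $\{i\}$ is a CXp at none of its instances.*

For SHAP, $c_j=1/(j+1)$, so $\gamma_1=-1$ and $\gamma_r=0$ for $r\ge2$. For Banzhaf scores, $c_j=2^{-j}$, so $\gamma_2=2^{n-3}>0$. The second alternative therefore applies to them for every $n\ge3$.

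*Proof.* All sets below are subsets of $[n]\setminus\{i\}$. Let $K=\sum_Rw_{|R|}E_R$, so that $\phi_i=K\Delta_i$. The mutually orthogonal projections
$$\Pi_T=\prod_{j\in T}(\mathrm{Id}-E_j)\prod_{j\notin T,\ j\neq i}E_j$$
sum to the identity and satisfy $K\Pi_T=c_{|T|}\Pi_T$. Hence $K$ has an inverse $G=\sum_T\Pi_T/c_{|T|}$. Expanding the products gives $G=\sum_R\gamma_{|R|}E_R$. Since $G$ fixes constants, these coefficients sum to 1, and so
$$\Delta_i=\phi_i+\sum_{R\ne\emptyset}(-\gamma_{|R|})\,(\phi_i-E_R\phi_i).$$
If $\gamma_r\le0$ for all $r\ge1$, the proof of Theorem 1 applies, with the features outside $R$ held fixed.

Now suppose $\gamma_r>0$ for some $r\ge1$. Let each feature other than $i$ be uniform on $d$ values, and view $G$ as a matrix indexed by assignments to these features. If $y$ and $y'$ differ in exactly $r$ features, then
$$G(y,y')=d^{-r}\big(\gamma_r+O(1/d)\big),$$
which is positive for large $d$. Choose $\varepsilon>0$ so small that $C=G(y,y')-\varepsilon G(y,y)>0$. Put
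$$\psi=C+\varepsilon\mathbf 1_{\{y\}}-\mathbf 1_{\{y'\}},\qquad g=G\psi.$$
Then $g(y)=0$, while $\psi$ has a unique and positive maximum at $y$. Scale both functions by a positive constant so that $|g|\le1/2$.

It remains to realize $g$ by a classifier. Let feature $i$ take the value $v$ with probability $1/2$. Its other values are the intervals into which the numbers $|g(z)|$ cut $[0,1/2]$, each with probability equal to its length. For each assignment $z$ to the other features, set $f(v,z)=\mathbf 1[g(z)>0]$. Assign the opposite class to the values of feature $i$ contained in $[0,|g(z)|]$, and the same class to the remaining values.

Then $\Delta_i(v,\cdot)=g$, so $\phi_i(v,\cdot)=\psi$. The threshold $t=\psi(y)$ selects only the instance $(v,y)$. Since $g(y)=0$, no change to feature $i$ alone alters the prediction there. □
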